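# Critical Powers for the Watershed Limit of Graph Cuts, Shortest Paths, and the Random Walker

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph cuts, shortest paths, and the random walker all turn into the watershed when distinct edge weights are raised to a large enough power $p$. We determine how large $p$ must be, up to logarithmic factors, in the worst case over all graphs with $m$ edges, all seeds, and all weights, provided that the logarithm of each weight carries independent Gaussian noise of standard deviation $\sigma$. Graph cuts and shortest paths agree with the watershed at every node, with high probability, once $\sigma p$ exceeds $m^{1/2}$. In that range, a spanning forest also solves the multiway cut and spin glass problems exactly. The random walker, and every model with $1<q<\infty$, has two thresholds: $m^{1/2}$ for convergence of the potential at a given node, and $m^{2/3}$ for agreement of the whole segmentation. All of these exponents are attained on 2D or 3D lattices.

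**Index Terms**—Power watershed, graph cuts, random walker, shortest paths, optimal spanning forests, smoothed analysis, percolation.

## 1 Introduction

Couprie, Grady, Najman, and Talbot [6] placed the main seeded segmentation algorithms in one family, indexed by an exponent $p$ on the weights and an exponent $q$ on the differences between neighbors. They stressed one practical consequence: beyond some value of $p$, a spanning forest computation can stand in for a maximum flow. They did not determine this value, and they proposed the limits of the watershed as an energy minimizer as a subject for future work.

For fixed weights, the value depends on accidental near-ties and can be arbitrarily large. We therefore let the graph, the seeds, and the weights be arbitrary, and add independent Gaussian noise of standard deviation $\sigma$ to each log-weight. The usual argument asks that each powered weight dominate the next one, which needs $\sigma p\gg m^2$ on a graph with $m$ edges. The true thresholds are much lower. At these thresholds, a powered weight may still be within a factor of two of polynomially many others. Under this noise model, our contributions are the following.

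1. If $\sigma p\gg\sqrt m\log m$, the watershed is, with high probability, the unique global optimum for $q=1$. This holds for any number of labels and for frustrated interactions, although these problems are NP-hard in general (Theorem 1). Shortest paths have the same exponent (Theorem 2).
2. For $1<q<\infty$, the potential at any given node converges to its watershed label when $\sigma p\gg\sqrt m\log m$ (Theorem 3).
3. For $1<q<\infty$, the whole segmentation equals the watershed with high probability when $\sigma p\gg m^{2/3}\log^{3/2}m$ (Theorem 4).
4. In the worst case over instances, none of these exponents can be lowered, even on pixel or voxel lattices (Theorem 5).

We first review what is known about large powers.

## 2 A Short Review of Large-Power Limits

### 2.1 Watersheds as Limits

Watershed cuts are the cuts induced by optimal spanning forests [7]. Allène et al. [3] obtained them as minimum cuts for large powers, and [6] extended this link to the family of Sinop and Grady [18]. The limit has since been studied through $\Gamma$-convergence [15] and random forests [8]. Wolf et al. [20] proved an analogue for signed graphs, using a power at which each weight dominates all smaller ones together.

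These results concern a fixed instance. Akl, Najman, and Talbot [2] recently measured the approach to the limit. On noisy and natural images, they found that a few percent of the labels can still differ at $p=500$.

### 2.2 Strong Disorder

The closest precursor of Theorem 1 is the highly disordered spin glass of Newman and Stein [16]. They showed that a greedy algorithm gives the ground state when consecutive couplings differ by a factor of two. This is the $m^2$ condition mentioned above.

For the random spanning tree associated with $q=2$ and uniform random log-weights, Makowiec, Salvi, and Sun [14] proved equality with the optimal tree on any $n$-node graph when $p\gg m^2n\log n$. On the complete graph, Kúsz [12] located this transition at $p\approx m$, up to a logarithm. Physicists have studied the corresponding crossover on homogeneous lattices by scaling arguments and simulation [21].

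### 2.3 Borrowed Ideas

Adding noise to a worst-case input is the smoothed analysis of Spielman and Teng [19]. Sharma [17] uses it to bound how often a minimum cut changes as the bandwidth of the weights varies.

Our Property 1 is a version of the two-cluster estimate of Aizenman, Kesten, and Newman [1], [9], with a martingale proof in the spirit of [11]. Property 2 carries that idea over to the branches of the forest. Property 5 combines flooding with label-dependent costs, as in [4], with a change of measure of the kind used in [5]. The examples in Section 5 are related to the sticky random walks of [10].

## 3 A Smoothed Version of the Framework

### 3.1 A Review of the Algorithms

Let $G=(V,E)$ be a finite connected graph with at most $m$ edges, where $m\ge2$. Parallel edges are allowed. Each edge has a weight $w_e>0$, and a nonempty set of seeds carries labels. For foreground seeds $F$ and background seeds $B$, the problem of [6] is

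$$\min_x\ \sum_{e_{ij}\in E}w_{ij}^p|x_i-x_j|^q\qquad\text{s.t. }x(F)=1,\ x(B)=0.\tag{1}$$

Unary terms are edges to phantom seeds and are treated like all other edges. We consider three algorithms.

- **Graph cuts** solve (1) with $q=1$. With more labels, they minimize the sum of $w_e^p$ over the edges whose ends have different labels (the multiway cut).
- For $1<q<\infty$, the unique solution of (1) is thresholded at $1/2$. With more labels, (1) is solved for each label against the others, and the largest potential wins. The **random walker** is the case $q=2$.
- **Shortest paths** give each node the label of the nearest seed for the lengths $w_e^{-p}$.

Call $U_e=-\log w_e$ the *cost* of $e$, and suppose that the costs are distinct. Glue all seeds into one *root*, and discard the edges between seeds. Let $T$ be the spanning tree of minimum cost. The **watershed** labeling $s$ gives each node the label of the seed at which its tree path to the root ends. Since there are no plateaus, $s$ is also the power watershed for every $q$.

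### 3.2 Adding Noise to the Weights

Throughout the paper,

$$U_e=a_e+\sigma Z_e,\tag{2}$$

where the $a_e$ are arbitrary real numbers, $\sigma>0$, and the $Z_e$ are independent standard Gaussian variables. Table 1 summarizes the results.

**TABLE 1. Growth of $\sigma p$ for Which the Error Tends to Zero on All Instances with $m$ Edges**

| Algorithm | Error | Sufficient: $\sigma p\gg$ | Necessary: $\sigma p\gg$ |
|---|---|---|---|
| Graph cuts | $\mathbb P(\text{some label differs from }s)$ | $m^{1/2}\log m$ | $m^{1/2}$ |
| Shortest paths | the same | $m^{1/2}\log^{3/2}m$ | $m^{1/2}$ |
| $1<q<\infty$ | the same | $m^{2/3}\log^{3/2}m$ | $(m/\log m)^{2/3}$ |
| $1<q<\infty$ | $\max_v\mathbb E\lvert x_v-s_v\rvert$ | $m^{1/2}\log m$ | $m^{1/2}/\log m$ |

*The weights follow (2), $q$ is fixed, and $\sigma p\ge 2$.*

Dividing the costs by $\sigma$ and multiplying $p$ by $\sigma$ changes nothing, so **all proofs take $\sigma=1$**. The letters $c,C$ denote positive absolute constants, and $c_q,C_q$ depend only on $q$.

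Let $\varphi$ be the standard Gaussian density, and put
$$h(z)=\varphi(z)/\mathbb P(Z>z)=\mathbb E[Z\mid Z>z].$$
This function is increasing and 1-Lipschitz, and $h(z)\le1+\max(z,0)$. Hence

$$\mathbb P(U_e\le t+\varepsilon\mid U_e>t)\le\varepsilon h(t-a_e)+\varepsilon^2.\tag{3}$$

A union bound over pairs of edges gives

$$\mathbb P(\text{two costs differ by at most }\varepsilon)\le m^2\varepsilon.\tag{4}$$

### 3.3 Two Estimates on Competing Edges

For a set $D$ of nodes, $\partial D$ is the set of edges with exactly one end in $D$, and $\operatorname{vol}D$ is the sum of the degrees in $D$.

**Definition 1 (branch, top, cut edge).** *For $e\in T$, the* branch *$D_e$ is the set of nodes whose tree path to the root uses $e$. For $f\notin T$, the* cycle *of $f$ is the tree path between its ends, and the* top *$\hat f$ is the most costly edge of this path. A* cut edge *is an edge whose ends have different watershed labels.*

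We have $U_{\hat f}<U_f$, and $e$ lies on the cycle of $f$ exactly when $f\in\partial D_e$. The labeling $s$ is constant on each branch. The cycle of a cut edge consists of the paths from its two ends to the root.

In Kruskal's algorithm, each $g\in T$ merges two clusters $A_g$ and $B_g$, which are components of the graph of edges cheaper than $g$. Set

$$\Lambda_g=\sum_{f\ne g\text{ joining }A_g\text{ to }B_g}h(U_g-a_f),\qquad Y=\max_{g\in T}\frac{\Lambda_g}{\sqrt{\min(\operatorname{vol}A_g,\operatorname{vol}B_g)}}.$$

Thus $\Lambda_g$ is the rate at which rivals of $g$ arrive just after $g$. It could a priori be proportional to the volume, but it is at most about the square root of the volume.

**Property 1.** *For $y>0$, we have $\mathbb P(Y>2y)\le8m^2e^{-y^2/2}$. In particular, $\mathbb EY^{2k}\le(Ck\log m)^k$ for $k\ge1$.*

The second estimate bounds the rivals from other labels along an entire tree path. For $e\in T$, set
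$$M_e=\sum_{f\text{ cut edge},\ \hat f=e}h(U_e-a_f).$$

**Property 2.** *Let $y\ge1$. With probability at least $1-8m^4e^{-y^2/2}$, we have $\max_e|Z_e|\le y$ and*

$$\sum_{e\in T:\ v\in D_e\subseteq D_g}M_e\le4y\sqrt{\operatorname{vol}D_g}\qquad\text{for all }g\in T,\ v\in D_g.\tag{5}$$

Both properties are proved in the Appendix.

### 3.4 The Case $q=1$: Graph Cuts and Frustrated Energies

We treat a larger class of energies. Let the labels form a group, attach an element $\gamma_{ij}=\gamma_{ji}^{-1}$ to each oriented edge, and consider

$$H_p(x)=\sum_{e_{ij}\in E}w_{ij}^p\,\mathbf 1[x_i\ne\gamma_{ij}x_j],\tag{6}$$

with $x$ fixed on the seeds. Taking every $\gamma_{ij}$ to be the identity gives the multiway cut. The group $\{\pm1\}$ gives Ising spin glasses. The *forest labeling* is the unique labeling with $x_i=\gamma_{ij}x_j$ on all edges of $T$. For the multiway cut, it is $s$.

**Theorem 1.** *Under (2), with probability at least*
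$$1-C\,\frac{m\log^2m}{(\sigma p)^2},$$
*the forest labeling is the unique minimizer of $H_{p'}$, simultaneously for all $p'\ge p$, all groups, all $\gamma_{ij}$, and all seed values. On the same event, $s$ is the unique solution of (1) with $q=1$.*

**Proof.** *Step 1: a certificate.* Suppose that

$$w_e^p>\sum_{f\in\partial D_e\setminus\{e\}}w_f^p\qquad\text{for every }e\in T.\tag{7}$$

This condition persists when $p$ increases. If $x$ violates a tree edge $e$, multiply $x$ on $D_e$, from the right, by the element that satisfies $e$. Only the terms of $\partial D_e$ change, so the energy strictly decreases by (7). A minimizer therefore satisfies every tree edge. For (1), add a constant on $D_e$ instead. It remains to bound the probability that (7) fails, and we may assume $p\ge\sqrt m\log m$.

*Step 2: failure needs at least two rivals.* Suppose that (7) fails at $e$. List the other edges of $\partial D_e$ as $f_1,f_2,\dots$ by increasing cost, and put $r_i=p(U_{f_i}-U_e)>0$. Then $\sum_ie^{-r_i}\ge1$, so there are at least two such edges.

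If $r_k>4\log k$ for all $k\ge2$, then
$$1-e^{-r_1}\le e^{-r_2/2}\sum_{k\ge2}k^{-2}\le0.65\,e^{-r_2/2}\le0.17,$$
and hence $r_1\le e^{-r_2/2}$. By (4), the event $r_1\le e^{-\sqrt p/2}$ has probability at most $C/p^2$. Outside this event, an initial segment of $(r_i)$ lies in one of the regions

$$\mathcal R_k=\{0<r_1<\dots<r_k\le4\log k\}\quad(2\le k\le m),$$
$$\mathcal R'=\{0<r_1<r_2\le\sqrt p,\ r_1\le e^{-r_2/2}\}.$$

Their volumes are $(4\log k)^k/k!$ and at most $2$, respectively.

*Step 3: resampling.* Let $\mathcal R\subseteq(0,b]^k$ be one of these regions, with $b=4\log k$ or $b=\sqrt p$. Write $f_0=e$, $g=f_k$, and $t=U_g$.

Delete $f_0,\dots,f_{k-1}$, and form the clusters of the remaining edges of cost less than $t$. None of these edges lies in $\partial D_e$. They include the cycles of $f_1,\dots,f_k$, except for the edge $e$. Therefore the following event $Q$ holds: $g$ joins two distinct clusters, and $f_0,\dots,f_{k-1}$ all join the same two clusters.

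For a fixed tuple $(f_0,\dots,f_{k-1},g)$, the event $Q$ does not depend on $U_{f_0},\dots,U_{f_{k-1}}$. Condition on all other costs. With $r_0=0$, the map $r\mapsto(U_{f_i})_{i<k}=(t-(r_k-r_i)/p)_{i<k}$ has Jacobian $p^{-k}$. For $0\le\delta\le b/p$,
$$\varphi(z-\delta)\le e^{\delta z}\varphi(z)\le h(z)\,\mathbb E\big[\mathbf 1_{Z>z}\,e^{b\max(Z,0)/p}\big].$$
Put $Z^*=\max(0,\max_eZ_e)$. The tuple thus contributes a probability of at most
$$|\mathcal R|\,p^{-k}\,\mathbb E\Big[\mathbf 1_Q\,e^{kbZ^*/p}\prod_{i<k}\mathbf 1_{U_{f_i}>t}\,h(t-a_{f_i})\Big].$$
When all these indicators equal one, $g\in T$ and each $f_i$ joins $A_g$ to $B_g$. Summing over tuples, the contribution of $\mathcal R$ is at most

$$|\mathcal R|\,p^{-k}\,\mathbb E\Big[e^{kbZ^*/p}\sum_{g\in T}\Lambda_g^k\Big].\tag{8}$$

*Step 4: summation.* Whenever a node is in the smaller of two merging clusters, the volume of its cluster at least doubles. Hence
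$$\sum_{g\in T}\min(\operatorname{vol}A_g,\operatorname{vol}B_g)\le2m\log_2(2m).$$
Each term is at most $m$, so $\sum_g\Lambda_g^k\le CY^km^{k/2}\log m$.

For $\lambda\ge0$, Jensen's inequality and the bound $\mathbb Ee^{\lambda'Z^*}\le(m+1)e^{\lambda'^2/2}$, at $\lambda'=\lambda+\sqrt{2\log(m+1)}$, give
$$\mathbb Ee^{\lambda Z^*}\le\exp\big(\lambda\sqrt{2\log(m+1)}+\lambda^2/2\big).$$
Take $\lambda=2kb/p$. This is at most $8k/\sqrt m$ for $\mathcal R_k$, and at most $Cm^{-1/4}$ for $\mathcal R'$. In both cases, $\mathbb Ee^{\lambda Z^*}\le C^k$.

By Cauchy–Schwarz and Property 1, (8) is at most
$$|\mathcal R|\,\big(C\sqrt{km\log m}/p\big)^k\log m.$$
The ratio $\sqrt{m\log m}/p$ is bounded, and $\sum_k(C\sqrt k\log k)^k/k!$ converges for every $C$. Since $k\ge2$, the total is at most $Cm\log^2m/p^2$. □

Condition (7) can be checked with a quasi-linear number of arithmetic operations, using subtree sums and lowest common ancestors. The watershed thus comes with a proof of its own optimality.

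In a cube of side $L$ in $\mathbb Z^d$, the argument of [16] makes the greedy ground state almost surely exact for all large $L$ when $p\ge L^{2d+1+\epsilon}$. For Gaussian log-couplings, Theorem 1 and the Borel–Cantelli lemma lower this to $L^{(d+1)/2+\epsilon}$.

### 3.5 The Case of Shortest Paths

Theorem 1 deals with near-ties between edges in parallel. We also need to control near-ties in series.

**Property 3.** *The probability that some cut edge $f$ has two edges of cost at least $U_f-\varepsilon$ on its cycle is at most $C\varepsilon^2m\log m$.*

**Proof.** We may assume $\varepsilon^2m\le1$. For distinct edges $e,f$, form the clusters of the other edges of cost at most $t$. The times $t$ at which both $e$ and $f$ join the root cluster to one and the same other cluster form an interval. Its left end $t_{ef}$ is independent of $U_e$ and $U_f$.

Suppose that $f$ is as in the statement. Let $e=\hat f$, and let $e'$ be the second most costly edge of its cycle. Removing $e$ splits this tree path into two arcs. At time $U_{e'}$, the arcs lie in two distinct clusters, one of which contains the root. At earlier times, the three arcs obtained by also removing $e'$ lie in three distinct clusters, so $e$ and $f$ join different pairs of clusters. Hence $t_{ef}=U_{e'}$, and both $U_e$ and $U_f$ lie in $(t_{ef},t_{ef}+\varepsilon]$.

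Write $\pi_e(t)$ for the right side of (3). The probability in question is at most
$$\mathbb E\sum_{\{e,f\}}\mathbf 1[t_{ef}\text{ finite},\ U_e>t_{ef},\ U_f>t_{ef}]\;\pi_e(t_{ef})\,\pi_f(t_{ef}).$$
For a pair counted here, let $g$ be the tree edge through which the other cluster eventually joins the root, and let $A_g$ be the side without the root. Then $U_g>t_{ef}$, and both $e$ and $f$ join $A_g$ to $B_g$. As $\pi_e$ is increasing, the sum is at most
$$\sum_g\big(\varepsilon\Lambda_g+\varepsilon h(Z_g)+\varepsilon^2\operatorname{vol}A_g\big)^2,$$
where $g$ ranges over the mergers with the root cluster. These sets $A_g$ are disjoint, so their volumes add up to at most $2m$. The expectation is therefore at most $C(\varepsilon^2m\,\mathbb EY^2+\varepsilon^2m+\varepsilon^4m^2)$, and Property 1 concludes the proof. □

**Theorem 2.** *Under (2), for any number of labels and $\sigma p\ge2$, the shortest path segmentation differs from $s$ with probability at most $Cm\log^3(\sigma p)/(\sigma p)^2$.*

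**Proof.** We may assume $p\ge\sqrt m$. Exclude the event of Property 3 with $\varepsilon=8\log p/p$, and the event that two costs differ by at most $p^{-6}$. By (4), their total probability is within the stated bound.

The cycle of any cut edge $f$ then has length at most
$$w_f^{-p}\big(e^{-p^{-5}}+mp^{-8}\big)<w_f^{-p}.$$
A path to the seeds that crosses $f$ can thus be shortened by following the tree to the root instead. So no shortest path to the seeds crosses a cut edge. □

## 4 The Case $1<q<\infty$: Random Walker

### 4.1 Level Sets Are Watersheds of Nearby Weights

In Sections 4.1 and 4.2, there are two labels.

**Definition 2 ($\varepsilon$-watershed).** *A set of nodes is an $\varepsilon$-watershed if it is the watershed foreground for some distinct costs $U'$ with $U_e<U'_e<U_e+\varepsilon$ for every $e$.*

Let $x$ solve (1). It takes values in $[0,1]$. The edge $e_{ij}$ carries the *current* $I_{ij}=w_{ij}^p|x_i-x_j|^{q-1}$ from its higher end to its lower end. By optimality, current is conserved at unseeded nodes.

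**Property 4.** *Let $0<\delta<1$ and $p\varepsilon>\log m+(q-1)\log(1/\delta)$. For all $\tau\in(0,1)$ outside a set of measure at most $m\delta$, the set $S=\{v:x_v>\tau\}$ is an $\varepsilon$-watershed.*

**Proof.** Discard the values of $\tau$ that lie between the potentials at the ends of an edge with difference less than $\delta$. Let $g\in\partial S$ have ends $u\in S$ and $v\notin S$. Then $I_g\ge w_g^p\delta^{q-1}$.

Let $A$ be the set of nodes, including $u$, from which $u$ can be reached by following currents of size at least $I_g/m$. The current leaving $A$ is at least $I_g$, and the current entering $A$ is less than $I_g$. Hence $A$ contains a seed, which is a foreground seed because $A\subseteq S$.

Every edge $f$ on the resulting path satisfies $w_f^p\ge I_f\ge w_g^p\delta^{q-1}/m$, so $U_f<U_g+\varepsilon$. Likewise, $v$ is joined to a background seed by such edges outside $S$.

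Raise the costs in $\partial S$ by almost $\varepsilon$, and the others by almost zero. Each edge of $\partial S$ becomes the most costly edge of a circuit through the root. The new tree thus avoids $\partial S$, and its foreground is $S$. □

### 4.2 Agreement at One Node

Run Prim's algorithm from the root. The *tail* of an edge is the end that is reached first. The algorithm does not need the cost of an edge until its tail is reached.

**Property 5.** *For each node $v$, the probability that some $\varepsilon$-watershed disagrees with $s$ at $v$ is at most $\varepsilon\sqrt m$.*

**Proof.** Run Prim's algorithm with an advantage for the foreground. When the tail of $e$ is reached, set $U_e^+=U_e-\varepsilon$ if the tail has the foreground label, and $U^+_e=U_e$ otherwise. Let $S^+$ be the resulting foreground, which is the watershed foreground of $U^+$.

Each shift is decided before the cost concerned is revealed. By the chain rule, the relative entropy of the law of $U^+$ with respect to that of $U$ is at most $m\varepsilon^2/2$. Pinsker's inequality gives

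$$\mathbb P(v\in S^+)-\mathbb P(s_v=1)\le\varepsilon\sqrt m/2.\tag{9}$$

We claim that $S^+$ contains every $\varepsilon$-watershed $S$. After subtracting $\varepsilon$ from all its costs, $S$ is the foreground for costs with $U-\varepsilon<U'<U$. Let $t'(j)$ and $t^+(j)$ be the largest costs on the paths from $j$ to the root in the trees of $U'$ and $U^+$, with value $-\infty$ at seeds. These are minimax path costs, and Prim's algorithm reaches nodes in nondecreasing order of this value.

An unseeded node $j$ has

- a *fault of type 1*, at time $t'(j)$, if $j\in S$, unless $j\in S^+$ and $t^+(j)<t'(j)$;
- a *fault of type 2*, at time $t^+(j)$, if $j\notin S^+$, unless $j\notin S$ and $t'(j)<t^+(j)$.

Suppose that a fault exists. Choose one with the least time $t$. Among the faults of that type and time, choose $j$ nearest the root, in the tree of $U'$ for type 1 and of $U^+$ for type 2. Its parent $i$ in that tree has no fault of the same type. Let $e$ be the tree edge between them.

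For type 1, we have $i\in S^+$ and $t^+(i)<t$. If $i$ is the tail of $e$ in the run for $U^+$, then $U^+_e<U'_e\le t$. Otherwise, $t^+(j)\le t^+(i)$. In both cases, $t^+(j)<t$. The fault therefore means that $j\notin S^+$, and $j$ has an earlier fault of type 2.

For type 2, we have $i\notin S$, $t'(i)<t$, and $U'_e<U_e=U_e^+\le t$. Hence $t'(j)<t$. The fault therefore means that $j\in S$, and $j$ has an earlier fault of type 1.

Both cases contradict the choice of $t$, which proves the claim. The foreground of $s$ is itself an $\varepsilon$-watershed, so the left side of (9) equals $\mathbb P(v\in S^+,\,s_v=0)$. Exchanging the labels bounds the other kind of disagreement. □

**Theorem 3.** *Under (2), for two labels, $1<q<\infty$, and $\sigma p\ge2$, every node $v$ satisfies*
$$\mathbb E|x_v-s_v|\le5q\,\frac{\sqrt m\,\log(\sigma p)}{\sigma p}.$$

**Proof.** We may assume $p\ge\sqrt m$. Take $\delta=p^{-3}$ and $\varepsilon=3q\log p/p$. Since
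$$|x_v-s_v|=\int_0^1\big|\mathbf 1[x_v>\tau]-s_v\big|\,d\tau,$$
Properties 4 and 5 bound the expectation by $\varepsilon\sqrt m+m\delta\le\varepsilon\sqrt m+1/p$. □

### 4.3 Agreement at Every Node

A single near-tie moves the potential of a branch toward $1/2$ without crossing it. A wrong label requires near-ties that interact. Call an edge $f\notin T$ *tied* if $U_f\le U_{\hat f}+\varepsilon$. The next property is the source of the exponent $2/3$.

**Property 6.** *Let $y\ge1$. The probability that there are a tied cut edge $f$ and another tied edge in $\partial D_{\hat f}$ is at most*
$$Cm(\varepsilon y)^{3/2}+8m^4e^{-y^2/2}.$$

**Proof.** We may assume $\varepsilon y\le1$. Condition on $T$ and its costs. The other costs are then independent, with $U_f$ conditioned to exceed $U_{\hat f}$.

Suppose that (5) holds and that $h(U_{\hat f}-a_f)\le2y$ for all $f\notin T$. These conditions depend only on $T$ and its costs. They hold on the event of Property 2, because $U_{\hat f}-a_f<Z_f$. By (3), each edge is then tied with probability at most $3\varepsilon y$. The conditional probability in question is therefore at most

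$$\varepsilon^2m+\varepsilon\sum_{e\in T}M_e\min(1,\,3\varepsilon y\operatorname{vol}D_e).\tag{10}$$

For $\ell=1,2,4,\dots$, consider the branches with volume in $[\ell,2\ell)$. The maximal ones are disjoint, so there are at most $2m/\ell$ of them. Those inside a given maximal one are nested, since two disjoint ones would have total volume at least $2\ell$. By (5),
$$\sum_{e:\ \ell\le\operatorname{vol}D_e<2\ell}M_e\le\frac{2m}{\ell}\cdot4y\sqrt{2\ell}\le\frac{12ym}{\sqrt\ell}.$$
The dyadic sum $\sum_\ell\ell^{-1/2}\min(1,6\varepsilon y\ell)$ is at most $C\sqrt{\varepsilon y}$. Substituting in (10) gives the result. □

**Theorem 4.** *Under (2), for any number of labels, $1<q<\infty$, and $\sigma p\ge2$, the segmentation given by (1) equals $s$ at every node with probability at least*
$$1-C_q\,\frac{m\log^{9/4}(\sigma p)}{(\sigma p)^{3/2}}.$$

**Proof.** We may assume that $p\ge\sqrt m$ and that $p$ exceeds a constant depending on $q$. Put $\varepsilon=8q\log p/p$ and $y=5\sqrt{\log p}$. By Property 3, Property 6, and (4), the following hold with the required probability.

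- (i) For each cut edge $f$, no edge of its cycle other than $\hat f$ has cost at least $U_f-\varepsilon$.
- (ii) For each tied cut edge $f$, no other edge of $\partial D_{\hat f}$ is tied.
- (iii) Any two costs differ by more than $p^{-6}$.

Merging labels only removes cut edges, so these statements also hold for each label against the others. It thus suffices to treat two labels and to prove $|x_v-s_v|<1/2$ for all $v$. Let $\Omega$ be the union of the branches $D_{\hat f}$ over the tied cut edges $f$.

*The $\varepsilon$-watersheds.* Let $T'$ be the tree of costs $U'$ as in Definition 2, and let $f\in T'\setminus T$. Some edge $e$ of the cycle of $f$ in $T$ reconnects $T'\setminus\{f\}$. This edge is not in $T'$, and $U_f<U'_f<U'_e<U_e+\varepsilon$. Hence $f$ is tied. If $f$ is a cut edge, then (i) gives $e=\hat f$, so $\hat f\notin T'$.

For a tied cut edge $f$, it follows from (ii) that exactly one edge of $T'$ lies in $\partial D_{\hat f}$. So $D_{\hat f}$ is also a branch of $T'$, and it receives a single label. The $T'$-path from a node outside $\Omega$ to the root avoids $\Omega$. It therefore uses no cut edge, and the node keeps its label.

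Now apply Property 4 with $\delta=p^{-8}$, and write $\eta=p^{-6}\ge m\delta$. Integrating over $\tau$, we find that $|x_v-s_v|\le\eta$ outside $\Omega$, and that $x$ varies by at most $\eta$ on each of the branches that make up $\Omega$.

*The balance of currents.* Fix a tied cut edge $f$, and let $u$ be the end of $\hat f$ outside $D_{\hat f}$. Then $u\notin\Omega$. Indeed, if $u\in D_{\hat g}$ for a tied cut edge $g$, then $D_{\hat f}\subsetneq D_{\hat g}$. Since $s$ is constant on $D_{\hat g}$, we would have $f\in\partial D_{\hat g}$ and $f\ne g$, contrary to (ii).

By symmetry, suppose that $s=1$ on $D_{\hat f}$, and that $x\le1/2$ at one of its nodes. Then $x\le1/2+\eta$ on $D_{\hat f}$, while $x_u\ge1-\eta$. Compare the current entering through $\hat f$ with the current leaving through the other edges. Dividing by $w_{\hat f}^p$ and using (ii) and (iii) gives
$$(\tfrac12-2\eta)^{q-1}\le e^{-p^{-5}}(\tfrac12+\eta)^{q-1}+me^{-p\varepsilon}.$$
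Both $\eta$ and $me^{-p\varepsilon}$ are at most $p^{-6}$, so this is false for large $p$. □

## 5 Optimality of the Results

### 5.1 Lower Bounds on Lattices

**Theorem 5.** *Assume (2), and let $\sigma p\ge2$ and $m\ge C$. There are two-label instances with at most $m$ edges having the following properties.*

*(a) On a rectangle of the 4-connected lattice, with all $a_e=0$, graph cuts agree with $s$ with probability at most $\exp(-cm/(\sigma p)^2)$. There is also such an instance for shortest paths.*

*(b) For $1<q<\infty$, on a box of the 6-connected 3D lattice, some node satisfies*
$$\mathbb E|x_v-s_v|\ge c_q\min\Big(1,\frac{\sqrt m}{\sigma p\log m}\Big).$$

*(c) For $1<q<\infty$ and $m\ge C\sigma p$, on such a box, the segmentation agrees with $s$ with probability at most*
$$\exp\Big(-\frac{c_q\,m}{(\sigma p)^{3/2}\log(\sigma p)}\Big).$$

**Proof.** *Part (a).* Take an unseeded pixel whose neighbors are one foreground seed and three background seeds. With probability at least $c/p^2$, the foreground edge has a cost $t\in[-1,0]$, two other edges have costs in $(t,t+p^{-1}\log2)$, and the last has cost above $1$. The watershed then chooses the foreground, and graph cuts choose the background.

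For shortest paths, take adjacent unseeded pixels $u,v$. Let the other neighbors of $u$ be foreground seeds, and those of $v$ background seeds. With probability at least $c/p^2$, the following occurs:

- one seed edge of $v$ has a cost $t\in[-1,0]$;
- the edge $uv$ and one seed edge of $u$ have costs in $(t-p^{-1}\log2,t)$;
- the four other edges have costs above $1$.

Then $s_v=1$, but the nearest seed to $v$ is a background seed. In both cases, place $\Theta(m)$ independent copies side by side.

*A layered graph.* Let $W$ be a sufficiently large integer and $L=W^2$. The nodes are the pairs $(z,t)\in(\mathbb Z/W\mathbb Z)^2\times\{0,\dots,L\}$, and layer $0$ consists of seeds. For $t\ge1$, join $(z,t)$ to its two *parents* $(z,t-1)$ and $(z+b_t,t-1)$, where $b_t$ alternates between the two coordinate vectors. Give these edges $a_e=t\Delta$.

As $\Delta\to\infty$, each node eventually takes the watershed label of the parent with the cheaper edge. Divide the conservation of current at layer $t$ by $e^{-pt\Delta}$. In the limit, each potential is determined by those of its parents:
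$$x=\theta x_1+(1-\theta)x_2,\qquad\theta=\big(1+e^{p(Z_1-Z_2)/(q-1)}\big)^{-1},$$
where $Z_1,Z_2$ are the noises of the two parent edges. Thus $x_v$ is the probability that a walk from $v$, choosing parents with probabilities $\theta$ and $1-\theta$, ends in the foreground.

Take two such walks from one node, independent given the noise, and average over the noise. When together, they separate with probability $\kappa=2\mathbb E[\theta(1-\theta)]\ge c_q/p$. When apart, they make independent fair choices.

After a separation, their difference is a symmetric planar random walk until they meet. By standard estimates [13], applied to pairs of steps, it reaches distance $W/4$ before zero with probability at least $c/\log W$. It then avoids zero on the torus for $W^2$ more steps with probability at least $c$.

Let $d_t$ be the probability that the walks are apart after $t$ steps. By symmetry, it does not depend on the starting node. Decomposing according to the last time they are together gives
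$$d_L\ge\frac{c\kappa}{\log W}\sum_{t<L}(1-d_t).$$
Hence some $t\le L$ has $d_t\ge c\min(1,\kappa L/\log W)$. Delete the layers above $t$, and take $v$ in layer $t$. With independent fair seed labels, $\mathbb E[x_v(1-x_v)]=d_t/4$. Since $|x_v-s_v|\ge x_v(1-x_v)$, some fixed choice of seed labels gives

$$\mathbb E|x_v-s_v|\ge c_q\min\Big(1,\frac{W^2}{p\log W}\Big).\tag{11}$$

This graph has $O(W^4)$ edges. Taking $W$ of order $m^{1/4}$ gives the bound in (b).

*Producing a wrong label.* For (c), take $W$ of order $p^{1/4}$. Add a last layer of $2\lceil p\rceil$ nodes, each with $v$ as first parent and a seed as second parent. Use background seeds for half of these nodes, and foreground seeds for the rest.

Condition on the earlier layers, and put $\zeta=|x_v-s_v|$. By symmetry, suppose $s_v=1$. A new node attached to a background seed has potential $\theta(1-\zeta)$. If $1/2<\theta<(1+\zeta)/2$, its watershed label is $1$ and its potential is strictly below $1/2$. This has probability at least $c_q\zeta/p$, independently for each such node.

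So some new node is mislabeled with conditional probability at least $c_q\zeta$. By (11), this block of $O(p)$ edges contains a wrong label with probability at least $c_q/(\sqrt p\log p)$.

*Embedding in the lattice.* List each torus coordinate in the order $0,W-1,1,W-2,\dots$. The layered graph then has bounded degree, nodes at integer points of a box, and edges of bounded length. After refining the lattice by a constant factor, its edges can be routed disjointly. For (c), extend $v$ to a comb in an adjacent box of volume $O(p)$, and attach the last layer to the comb. Our graph is therefore a minor of a box with $O(W^4)$ voxels.

Make all unused voxels seeds, including those on the faces of the box. Let $a_e\to-\infty$ on the edges to be contracted, and $a_e\to+\infty$ on those to be deleted. For fixed $\Delta$, the minimizer converges to the unique minimizer on the minor, and the watershed labels eventually coincide with those of the minor. By Fatou's lemma, applied to this limit and to $\Delta\to\infty$, our lower bounds hold with smaller constants for some finite $a_e$.

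This proves (b). For (c), place $\Theta(m/p)$ blocks in a row. They are separated by seeds and are therefore independent. □

### 5.2 The Role of the Noise

A bounded noise density alone would not give Theorem 1. Join one node to a foreground seed by $k$ edges and to a background seed by $2k$ edges, with independent uniform costs in $[0,1]$. The watershed chooses the foreground with probability $1/3$.

If $1\le p=o(k)$, Chebyshev's inequality shows that both sums of powered weights are asymptotic to their means. Graph cuts then choose the background with probability tending to one. So a noise density with a sharp edge can force $p$ to be of order $m$.

## 6 Conclusion

Under independent Gaussian noise on the log-weights, we have found, up to logarithmic factors, the worst-case power at which the watershed can replace each algorithm of the power watershed framework. Graph cuts and shortest paths need $m^{1/2}$. The random walker needs $m^{1/2}$ at one node and $m^{2/3}$ at all nodes, because it passes the uncertainty created by one near-tie on to later ones.

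Several questions remain. The logarithmic gaps in Table 1 are open. Our lower bounds use many seeds and, for $q>1$, very large contrasts, so particular images may need a much smaller power. We do not know the worst-case exponent for exact agreement of the random walker on planar graphs. Finally, noise on pixel intensities makes neighboring weights dependent, and our proofs do not cover it.

## Appendix

Call a pair $(X,N)$, with $N\in\{0,\dots,m\}$, *controlled* if $\mathbb E\exp(\lambda X-\lambda^2N/2)\le1$ for all real $\lambda$. Markov's inequality, applied for each value of $N$, then gives

$$\mathbb P\big(|X|>y\sqrt N\big)\le2me^{-y^2/2}.\tag{12}$$

Suppose that independent variables $\xi_f$ with $\mathbb Ee^{\lambda\xi_f}\le e^{\lambda^2/2}$ are revealed in an adaptive order. Suppose also that we decide whether to count each variable before revealing it. By the exponential supermartingale, the sum and the number of the counted variables form a controlled pair.

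**Proof of Property 1.** Fix an edge $g$ with ends $u,v$, and condition on $U_g=t$. Call $f\ne g$ *open* if $U_f<t$, and *closed* otherwise. Let $\xi_f$ be the conditional expectation of $Z_f$ given this state. By Jensen's inequality, $\mathbb Ee^{\lambda\xi_f}\le e^{\lambda^2/2}$. For a closed edge, $\xi_f=h(t-a_f)$.

Let $A$ and $B$ be the open clusters of $u$ and $v$. We use two explorations.

- Explore $A$, and let $X$ be the sum of $\xi_f$ over all edges $f\ne g$ touching $A$.
- Explore $B$ first and then $A$, and let $X'$ be the sum over the edges revealed in the second stage only.

With their numbers of terms, both sums form controlled pairs, and each has at most $\operatorname{vol}A$ terms. If $g\in T$, then $A\ne B$. The edges counted in $X$ but not in $X'$ are then exactly the closed edges joining $A$ to $B$, so $X-X'=\Lambda_g$. Apply (12) to both sums, for every $g$ and both orders of its ends. The moment bound follows by integrating the tail. □

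**Proof of Property 2.** Fix unseeded nodes $u,v$ and an integer $1\le k\le m$. Let $D$ consist of $u$ and its descendants in $T$. We construct three controlled pairs.

*From the root.* When Prim's algorithm from the root reaches a node, it knows whether this node is in $D$. The costs of the edges with that tail are still unrevealed. Hence
$$X=\sum_{\operatorname{tail}(f)\in D}Z_f$$
and its number $N\le\operatorname{vol}D$ of terms form a controlled pair.

*From $v$.* Run Prim's algorithm from $v$ for $k$ steps, stopping earlier if it reaches the root. Let $K$ be the set of edges that were candidates at some step. Let $\mathcal G$ record the sequence of selected edges and their costs, and put $\bar Z_f=\mathbb E[Z_f\mid\mathcal G]$.

Given $\mathcal G$, the costs are independent and fall into three classes:

- selected costs are known;
- an unselected $f\in K$ is conditioned to exceed the largest cost $t_f$ selected while $f$ was a candidate, so $\bar Z_f=h(t_f-a_f)>0$;
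- costs outside $K$ are unconditioned, so $\bar Z_f=0$.

The pair $(\sum_{f\in K}Z_f,|K|)$ is controlled, and $K$ is determined by $\mathcal G$. By Jensen's inequality, $(X'',|K|)$ is controlled, where
$$X''=\sum_f\bar Z_f.$$

*From the root again, given $\mathcal G$.* The logarithm of the moment generating function of a Gaussian variable conditioned to exceed $z$ has second derivative $1-h'(z-\lambda)\le1$. Therefore $\mathbb E[e^{\lambda(Z_f-\bar Z_f)}\mid\mathcal G]\le e^{\lambda^2/2}$ for every $f$. Repeating the first exploration under the conditional law shows that $(X',N)$ is controlled, where
$$X'=\sum_{\operatorname{tail}(f)\in D}(Z_f-\bar Z_f).$$

These three sums satisfy the identity

$$X''+X'-X=\sum_{\operatorname{tail}(f)\notin D}\bar Z_f.\tag{13}$$

By (12), with probability at least $1-8m^4e^{-y^2/2}$, we have $\max_e|Z_e|\le y$ and, for all choices of $u,v,k$,
$$|X|\le y\sqrt N,\qquad|X'|\le y\sqrt N,\qquad|X''|\le y\sqrt{|K|}.$$
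We work on this event.

Given $g\in T$ and $v\in D_g$, choose $u$ so that $D=D_g$. Prim's algorithm from $v$ selects only edges of $T$, so it stays in $D$ until it selects $g$. Let $k$ be that step. Then $|K|\le\operatorname{vol}D$, and $g$ is the only selected edge whose tail is outside $D$. By (13),

$$\sum_{\substack{f\in K\text{ unselected}\\ \operatorname{tail}(f)\notin D}}h(t_f-a_f)\le3y\sqrt{\operatorname{vol}D}-Z_g\le4y\sqrt{\operatorname{vol}D}.\tag{14}$$

Finally, let $f$ be a cut edge whose top $e$ satisfies $v\in D_e\subseteq D$. Write $j\in D_e$ and $i$ for its ends. The node $i$ has a different label, so $i\notin D$. Every edge on the path from $i$ to the root is cheaper than $e$. Thus Prim's algorithm from the root reaches $i$ before it selects $e$, and $i$ is the tail of $f$.

The run from $v$ selects $e$ within its $k$ steps. By then it has reached $j$, because the tree path from $e$ to $j$ consists of cheaper edges. It has not reached $i$. So $f$ is a candidate when $e$ is selected, and $t_f\ge U_e$. Since $h$ is increasing, the left side of (14) is at least the left side of (5). □
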